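# SHRINKING A NORMAL MEAN ESTIMATE ONLY NEAR A THIN CONE

Claude

*Autonomous unpublished manuscript*

(How few directions can replace the normal cone of a face)

## I. INTRODUCTION

Let $X$ be normally distributed with unknown mean $\theta$ in $\mathbb R^p$ and identity covariance, and let the loss be $\|\hat\theta-\theta\|^2$. James and Stein [6] showed that, for $p\ge3$, the estimator $X$ is dominated by one which shrinks it toward a point.

Bock [3] replaced the point by a closed convex polyhedron $Q$. Her estimators move $X$ toward its projection $P(X)$ on $Q$ when $P(X)$ lies in the relative interior of a face of codimension $d\ge3$. Each such face yields an improvement by itself. It is therefore enough to shrink when $X-P(X)$ falls in the normal cone of one face, however narrow that cone may be. Kuriki and Takemura [7] extended her estimators to convex sets with curved boundaries. Sengupta and Sen [10] and Fourdrinier, Strawderman and Wells [5] used shrinkage on cones for restricted parameter spaces. In the negative direction, Maruyama and Takemura [8] showed under mild conditions that shrinking only in a ball is not minimax.

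We ask how much of the normal cone is needed. Bock's sufficient condition, like Stein's differential inequality [12] in general, can hold only if the shrinkage uses a solid angle of positive measure. We show that sets of directions of measure zero can suffice, and we determine exactly which piecewise smooth ones do.

For estimators which shrink toward one face of codimension $d$, and for a closed piecewise smooth cone $\Gamma$ in the normal cone of that face, the rule is the following:

> The shrinkage can be confined near $\Gamma$ if and only if the pieces of $\Gamma$ of dimension at least $(d+3)/2$ span the normal space.

In the construction, "near" means within a constant multiple of $1/\|X-P(X)\|$. The lower bound holds even if it means within $o(\|X-P(X)\|)$.

For a solid cone the rule is Bock's condition $d\ge3$. The surface of a circular cone suffices exactly when $d\ge5$, and a hyperplane never suffices. If smoothness is dropped, the least possible Hausdorff dimension of the set of directions is exactly one, for every $d\ge3$. These are results on the existence of improvements, and we do not claim that the gains are numerically large.

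An earlier improvement which unbiased risk estimates cannot detect was given, for a different purpose, by Shao and Strawderman [11]. Our lower bounds use the method of Blyth [1] and Brown [4] of integrating the risk against priors. The additional ingredient is a family of priors whose marginal densities grow like the exponential of a quadratic away from $\Gamma$.

The theorem is stated in Section II. Its proof is outlined in Section III and carried out in Section IV, with three lemmas left to an appendix.

## II. A CLASS OF ESTIMATORS

Fix a face $\mathcal J$, of codimension $d\ge3$, of a nonempty closed convex polyhedron $Q$. Identify the space orthogonal to $\mathcal J$ with $\mathbb R^d$. The normal cone $\mathcal N$ of $\mathcal J$ is a closed convex cone with nonempty interior in $\mathbb R^d$. Consider the estimators

$$\hat\theta_h(X)=X-h(X)(X-P(X)),$$

where $h$ is any Borel function with $0\le h\le1$ such that $h(z)=0$ unless $P(z)$ is in the relative interior of $\mathcal J$. If $Q$ is a point, then $d=p$ and these are all the estimators which shrink $X$ toward that point.

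A *limiting direction* of $h$ is a limit of unit vectors $(z_i-P(z_i))/\|z_i-P(z_i)\|$ with $h(z_i)>0$ and $\|z_i-P(z_i)\|\to\infty$. A closed set $E$ of unit vectors in $\mathcal N$ is called *improving* if some $\hat\theta_h$ dominates $X$ and has all its limiting directions in $E$. Write $\Gamma(E)$ for the cone consisting of zero and the positive multiples of points of $E$, and $\dim$ for Hausdorff dimension.

**THEOREM.** *Let $E$ be a closed set of unit vectors in $\mathcal N$.*

a) *Suppose that*

$$\dim(E\setminus H)>d/2\quad\text{for every hyperplane }H\text{ through the origin of }\mathbb R^d.\tag{$*$}$$

*Then $E$ is improving. The function $h$ can be chosen so that the risk is less than $p$ for every $\theta$, and so that $h(z)=0$ unless $x=z-P(z)$ is within distance $C/\|x\|$ of $\Gamma(E)$, for a constant $C$.*

b) *Suppose that $E$ is a finite or countable union of $C^\infty$ submanifolds of the sphere. Then $E$ is improving only if $(*)$ holds.*

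c) *Every improving set, smooth or not, has positive one-dimensional Hausdorff measure. The cone $\mathcal N$ contains an improving set of dimension one.*

*Remark.* A semialgebraic set is a finite union of $C^\infty$ submanifolds [2, Section 2.9]. Thus a) and b) settle the question for all closed cones in $\mathcal N$ described by polynomial equations and inequalities.

*Remark.* For the estimator $(1-\chi(x))x$ in $\mathbb R^d$, with $r=\|x\|$, Stein's inequality is $2r^{1-d}\partial_r(r^d\chi)\ge r^2\chi^2$. Condition b) of [3] is its spherically symmetric case. It makes $r^d\chi$ nondecreasing on almost every ray, so it cannot produce an improving set of measure zero.

*Example.* Let $Q=\{0\}$. The surface $x_1^2=x_2^2+\cdots+x_p^2$ gives an improving set exactly when $p\ge5$. So does the union of two hyperplanes through the origin. But in no dimension can $X$ be dominated by shrinking toward zero only in the slab $|x_1|\le1$.

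*Example.* Let $Q$ be the nonnegative orthant and $\mathcal J$ its vertex. The nonpositive unit vectors with at most $k$ nonzero coordinates, $1\le k\le p$, form an improving set exactly when $2k\ge p+3$.

## III. OUTLINE OF THE PROOF BY PARTS

A. The problem is reduced to shrinkage toward the origin of $\mathbb R^d$.

B. At distance $t$, a measure on $E$ is smoothed by moving it a fraction of order $t^{-2}$ toward the interior of its convex hull. As $t$ grows, the smoothed measure moves back toward $E$. Lemma 1 bounds the cost of this motion uniformly in $\theta$, which proves a).

C. For a Cantor set the motion can be made separately in small cubes, at much lower cost. This gives the example in c).

D. For any minimax estimator in the class, the shrinkage factor has exponential moments in the directions transverse to its limiting cone. Near a smooth piece, this concentrates the shrinkage in a layer of thickness of order $1/r$.

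E. If that piece of $E$ has dimension at most $d/2$, the volume of the layer grows at most quadratically. The shrinkage near the piece is then shown to be negligible.

F. If $(*)$ fails, all remaining directions lie in a hyperplane, and Part D shows that there is no shrinkage at all. This proves b).

G. A covering argument gives the lower bound in c).

## IV. PROOF OF THE THEOREM

Write $r=\|x\|$ and $D=x\cdot\nabla$, and let $\varphi$ be the standard normal density on $\mathbb R^d$. The letters $C$ and $c$ denote positive constants which may change from line to line.

**A.** Translate so that $0$ is in $\mathcal J$, and write $z=(w,x)$ with $w$ in the span of $\mathcal J$ and $x$ in $\mathbb R^d$. Then $P(z)$ is in the relative interior $\mathcal J^I$ exactly when $w\in\mathcal J^I$ and $x\in\mathcal N$, and in that case $z-P(z)=x$ [3, Lemmas 8 and 9].

For $0\le\chi\le1$, the risk of $(1-\chi(x))x$ in $\mathbb R^d$ is $d-\Delta(\theta)$, where

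$$\Delta(\theta)=-\int\big[2\chi\,D\varphi(x-\theta)+r^2\chi^2\varphi(x-\theta)\big]dx.\tag{1}$$

Suppose $\chi$ vanishes off $\mathcal N$, and put $h(w,x)=I_{\mathcal J^I}(w)\chi(x)$. By independence, the gain of $\hat\theta_h$ is $\Delta$ times a positive probability.

Conversely, suppose $\hat\theta_h$ dominates $X$, and put $\chi(x)=\mathbb E\,h(W,x)$ with $W$ standard normal. Then $\Delta\ge0$ by Jensen's inequality. Also $\chi$ is not zero almost everywhere, and its limiting directions are among those of $h$. It therefore suffices to work with $\chi$.

For the constructions, use coordinates $x=(t,ty)$ with $t>0$ and $y\in\mathbb R^{d-1}$. Put

$$\chi=t^{-d}F(t,y),\qquad \kappa(t,y)=\varphi((t,ty)-\theta).$$

Our functions $F$ will vanish for small $t$ and for large $\|y\|$. They will be piecewise smooth in $t$ and of polynomial growth. Since $dx=t^{d-1}dt\,dy$ and $D=t\partial_t$, integration by parts gives

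$$\Delta(\theta)=\iint\kappa\,\big[2\partial_tF-t^{1-d}(1+\|y\|^2)F^2\big]dy\,dt,\tag{2}$$

where $\partial_tF$ includes the jumps of $F$.

**B.** Assume $(*)$. Call a point of $E$ heavy if each of its neighborhoods meets $E$ in a set of dimension greater than $d/2$. The other points form a set of dimension at most $d/2$, so there are $d$ linearly independent heavy points.

Choose the first coordinate axis to make an acute angle with all of them. Take closed neighborhoods of these points in the half-space $t>0$, so small that any selection of one point from each is linearly independent.

Frostman's lemma [9, Theorem 8.8] says that a compact set of dimension greater than $s$ supports a probability measure giving mass at most $C\rho^s$ to every ball of radius $\rho$. Apply it to the part of $E$ in each neighborhood, with a common $s>d/2$, and average. In the coordinate $y$ we obtain a bounded random vector $Y$ such that

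- $(1,Y)$ lies in $\Gamma(E)$;
- balls of radius $\rho$ have probability at most $C\rho^s$;
- the convex hull of the support of $Y$ contains a closed ball $B(w_0,4\delta)$.

Let $W$ be independent of $Y$, with a smooth density supported in $B(w_0,\delta)$. For $0<\tau\le1/2$, the vector $Y_\tau=(1-\tau)Y+\tau W$ has a smooth density $f_\tau$. By the second property,

$$f_\tau\le C\tau^{s+1-d}.$$

As a function of $y$, $\kappa$ is proportional to $\exp(-t^2\|y-\zeta\|^2/2)$ for some $\zeta$. Lemma 1 therefore gives a constant $K>0$ such that, for all $\theta$ and all $t\ge1$,

$$\int\kappa\,\partial_\tau f_\tau\,dy\le Kt^2\int\kappa f_\tau\,dy.$$

Put $\beta=2s-d>0$ and $\varepsilon=\min\{1/2,\beta/(4K)\}$. Define

$$F(t,y)=a\,t^\beta f_{\varepsilon/t^2}(y)\quad\text{for }t\ge1,$$

and $F=0$ for $t<1$. For $t>1$,

$$2\int\kappa\,\partial_tF\,dy\ge\frac{2(\beta-2\varepsilon K)}t\int\kappa F\,dy\ge\frac\beta t\int\kappa F\,dy.$$

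On the other hand,

$$t^{1-d}(1+\|y\|^2)F\le Ca\,t^{1-d+\beta+2(d-1-s)}=Ca/t.$$

The jump at $t=1$ is upward. So for small $a>0$, (2) is positive for every $\theta$, and $\chi\le1$.

The support of $\chi$ lies in the convex cone generated by $E$, and hence in $\mathcal N$. Since $t\|Y_\tau-Y\|\le Ct\tau\le C/t$, it also lies within $C/r$ of $\Gamma(E)$. This proves a).

**C.** Put $n=d-1\ge2$. Choose the first axis in the interior of $\mathcal N$, and a closed cube $E_0$ of side $\rho_0$ such that $(1,y)\in\mathcal N$ for all $y\in E_0$. Let

$$\rho_k=\rho_0\,2^{-nk}(1+k/k_0)^d,$$

with $k_0$ so large that $\rho_k<\rho_{k-1}/2$ for all $k\ge1$.

Form $E_k$ by replacing each cube of $E_{k-1}$ by its $2^n$ corner cubes of side $\rho_k$. Since $2^{nk}\rho_k^s\to0$ for every $s>1$, the intersection of the $E_k$ has dimension at most one. Let $f_k$ be the uniform density on $E_k$, and put $t_k=1/(k\rho_{k-1})$. These numbers increase to infinity.

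Consider a cube of $E_{k-1}$ with center $y_0$. On it, $\kappa(t_k,y_0+w)$ is proportional to $\exp(\xi\cdot w-t_k^2\|w\|^2/2)$ for some vector $\xi$, and $t_k^2\|w\|^2/2\le n/(8k^2)$.

Under the uniform law on the cube, and also under the uniform law on its corner cubes, the coordinates $w_i$ are independent and symmetric. Thus $\mathbb Ee^{\xi\cdot w}=\prod_i\mathbb E\cosh(\xi_iw_i)$. This is at least as large under the second law, because $|w_i|$ is then stochastically larger. Summing over the cubes gives

$$\int\kappa(t_k,y)f_{k-1}\,dy\le e^{n/(8k^2)}\int\kappa(t_k,y)f_k\,dy.\tag{3}$$

For $t_k\le t<t_{k+1}$, put $v(t)=t^{1-d}/|E_k|$, where $|E_k|=2^{nk}\rho_k^n$. Then

$$\int_{t_1}^\infty v\le\sum_k\frac{t_k^{2-d}}{|E_k|}\le C\sum_k\frac{k^{d-2}}{2^{nk}\rho_k}\le C\sum_k k^{-2}<\infty.$$

Define $F=0$ for $t<t_1$, and

$$F(t,y)=a\exp\Big(\sum_{j\le k}\frac n{8j^2}\Big)\Big(1+\int_{t_1}^tv\Big)f_k(y),\qquad t_k\le t<t_{k+1}.$$

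The first jump is upward, and by (3) every later jump also makes a nonnegative contribution to (2). Between jumps,

$$2\partial_tF\ge2avf_k,\qquad t^{1-d}(1+\|y\|^2)F^2\le Ca^2vf_k.$$

So for small $a$ we have $\Delta>0$ everywhere and $\chi\le1$. All limiting directions correspond to points of $\bigcap E_k$. This gives an improving set of dimension at most one. Part G shows that its dimension is exactly one.

**D.** For the rest of the proof, assume that $0\le\chi\le1$, that $\Delta\ge0$, and that the limiting directions of $\chi$ lie in $E$. Put $\mu(dx)=\chi(x)dx$. We use the classes $\mathcal M_a$ defined in the appendix. By Lemma 2,

$$\int(2Dm+r^2\chi m)\,d\mu\le0\quad\text{if }m\in\mathcal M_1\text{ and }\int(1+r^2)m\,d\mu<\infty.\tag{4}$$

Call a unit vector *negligible* if $\mu$ has finite moments of all orders on some open cone containing it. The other unit vectors form a closed subset $E_*$ of $E$. Put $\Gamma_*=\Gamma(E_*)$.

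We first show that, as $\|\theta\|\to\infty$,

$$\int\varphi(x-\theta)\,d\mu\le\exp\big(-\tfrac12\operatorname{dist}(\theta,\Gamma_*)^2+o(\|\theta\|^2)\big).\tag{5}$$

Apply (4) to $m(x)=\varphi(x/\lambda-\theta)$. It shows that $\int\varphi(x/\lambda-\theta)\,d\mu$ is nondecreasing in $\lambda\ge1$. Fix $0<\varepsilon<1$, take $\lambda=\exp(\varepsilon\|\theta\|^2)$, and split this integral into three parts.

- The points with $r>\lambda$ and $\operatorname{dist}(x,\Gamma_*)>\varepsilon r$ have directions in a compact set of negligible vectors. They contribute $O(\lambda^{-1/\varepsilon})=O(e^{-\|\theta\|^2})$.
- The points with $r/\lambda>3\|\theta\|$ contribute $O(\lambda^de^{-\|\theta\|^2})$, because $\chi\le1$.
- The other points satisfy $\operatorname{dist}(x/\lambda,\Gamma_*)\le1+3\varepsilon\|\theta\|$. With $Z$ standard normal, they contribute at most $\lambda^d\Pr\{\|Z\|\ge\operatorname{dist}(\theta,\Gamma_*)-1-3\varepsilon\|\theta\|\}$.

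Since $\operatorname{dist}(\theta,\Gamma_*)\le\|\theta\|$ and $\varepsilon$ is arbitrary, (5) follows.

Now let $q$ be a $C^1$ function, positively homogeneous of degree two, which vanishes on $\Gamma_*$ and for which $q+r^2/2$ is convex. Given $y\in\mathbb R^d$, put $\theta=y+\nabla q(y)$, so that $\|\theta\|=O(\|y\|)$. The convex function $q(x)+\|x-\theta\|^2/2$ is least at $y$. Therefore

$$\tfrac12\operatorname{dist}(\theta,\Gamma_*)^2\ge q(y)+\tfrac12\|y-\theta\|^2.$$

The left side of (5) is at least $c\,\mu(B(y,1))\exp(-(\|y-\theta\|+1)^2/2)$. Hence

$$\mu(B(y,1))\le\exp\big(-q(y)+o(\|y\|^2)\big),$$

and $e^{q-\tau r^2}$ is $\mu$-integrable for every $\tau>0$.

Suppose in addition that some $m_q\in\mathcal M_{1/2}$ satisfies

$$|\log m_q-q|\le K,\qquad|D\log m_q-2q|\le K.\tag{6}$$

We claim that

$$\int e^q(1+r)^{-2d}\,d\mu\le C(K,d).\tag{7}$$

To see this, let $w(x)=\int_0^{1/8}e^{-sr^2}s^{d-1}ds$. This function belongs to $\mathcal M_{1/4}$ and is comparable to $(1+r)^{-2d}$. Integration by parts in $s$ gives $Dw\ge-2d\,w$.

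For $0<\tau\le1/8$, (4) applies to $m=m_qe^{-\tau r^2}w$ and gives $\int Dm\,d\mu\le0$. With $\xi=q-\tau r^2$,

$$m-Dm\le e^{K+\xi}(1+K+2d-2\xi)_+\,w\le C(K,d)\,w.$$

Thus $\int m\,d\mu\le C(K,d)\int w\,dx$. Letting $\tau\to0$ proves (7).

**E.** We show that no nonempty relatively open subset of $E_*$ lies in a smooth submanifold of dimension $k\le d/2$.

Suppose otherwise, and let $e$ be a point of such a subset. Put $b=d-1-k\ge1$. Multiply local defining functions of the manifold by a cutoff. This gives smooth functions $a_1,\dots,a_b$ on the sphere which vanish on all of $E_*$. Their differentials are independent on the closure of a small neighborhood $O$ of $e$.

Consider the $2b$ functions

$$q(x)=\pm\varepsilon r^2a_j(x/r),$$

with $\varepsilon$ so small that their Hessians have norm at most $1/4$ away from the origin. They satisfy the hypotheses on $q$ in Part D. Smooth them inside the unit ball and apply Lemma 3 with $\alpha=0$. This supplies functions $m_q$ satisfying (6). Let $M$ be their sum. By (7),

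$$\int M(1+r)^{-2d}\,d\mu<\infty.\tag{8}$$

For any constant $A$, (6) gives $DM-AM\ge\sum_qm_q(2q-K-A)$. Each term is bounded below, and both signs of each $q$ occur. Consequently

$$DM-AM\text{ is bounded below, and tends to }+\infty\text{ as }\max_q|q|\to\infty.\tag{9}$$

Let $S_L$ be the set of points of $\Gamma(O)$ with $r\ge1$ and $\max_q|q|\le L$. At radius $r$, its directions have surface measure at most $C_Lr^{-2b}$. Since $d-2b=2k+2-d\le2$, for every $\delta>0$ we have

$$\int_{S_L}r^{-2-\delta}dx\le C_L\int_1^\infty r^{-1-\delta}dr=C_L/\delta.\tag{10}$$

Choose a smooth function $0\le\omega\le1$ on the sphere, supported in $O$ and equal to one near $e$. Regard it as a function of $x/r$. Fix $N\ge1$ and put $J=16d+N$. For $\sigma,\delta\in(0,1)$ and $\lambda\ge1$, define $f$ by

$$e^f=(\omega+r^{-1/4})^J\,(r^{-1/10}+\sigma)^{-N}\,r^{-\delta}\,(1+r^2/\lambda^2)^{-d-1}.$$

Multiply $f$ by a fixed smooth cutoff which is zero for $r\le1/2$ and one for $r\ge1$. In the rest of this part, constants are independent of $\sigma,\delta,\lambda$ unless indicated.

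For $r\ge1$ and $j=1,2,3$, the derivatives of $f$ of order $j$ are at most $Cr^{-3j/4}$. Lemma 3 with $\alpha=1$ gives $m_0\in\mathcal M_{1/2}$ with

$$|\log m_0-f|\le C,\qquad|D\log m_0-Df|\le C/(1+r).$$

In particular, $D\log m_0\ge-A$ everywhere for a constant $A$. For $r\ge1$,

$$Df=-\frac J4\,\frac{r^{-1/4}}{\omega+r^{-1/4}}+\frac N{10}\,\frac{r^{-1/10}}{r^{-1/10}+\sigma}-\delta-\beta_\lambda,\qquad\beta_\lambda=\frac{2(d+1)r^2}{\lambda^2+r^2}.$$

Let $U=\{r\ge r_0,\ \omega\ge r^{-1/8}\}$. On $U$ the first term is at least $-Jr^{-1/8}/4$, and the second is at least $r^{-1/10}/20$. So for a large fixed $r_0$,

$$D\log m_0\ge r^{-1/8}-\delta-\beta_\lambda\quad\text{on }U.$$

Off $U$ we have $m_0\le C(1+r)^{N/10-J/8}\le C(1+r)^{-2d}$.

Now take $m=m_0(1+\delta M)$. It belongs to $\mathcal M_1$, and by (8) it may be used in (4). It satisfies

$$Dm\ge Dm_0+\delta m_0(DM-AM).$$

Off $U$, this and (9) give $Dm\ge-C(1+r)^{-2d}$.

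By (9), choose $L$ such that $DM-AM\ge1$ on $U\setminus S_L$. Choose also $L(\delta)\ge L$ such that $DM-AM\ge1+2(d+1)/\delta$ on $U\setminus S_{L(\delta)}$. Then on $U$,

$$Dm\ge m_0(r^{-1/8}-\psi),\qquad\psi=C\delta\,I_{S_L}+\beta_\lambda I_{S_{L(\delta)}}.$$

Insert these bounds in (4), using $m\ge m_0$ and $2\chi\psi-r^2\chi^2\le\psi^2/r^2$. Since $m_0\le C_\sigma r^{-\delta}$ on $U$, (10) yields

$$2\int_Ur^{-1/8}m_0\,d\mu\le C+\int_U\frac{\psi^2m_0}{r^2}\,dx\le C+C_\sigma\delta+C_\sigma\int_{S_{L(\delta)}}\beta_\lambda^2\,r^{-2-\delta}dx.$$

The last integral tends to zero as $\lambda\to\infty$, by (10) and dominated convergence. On the left, use $m_0\ge ce^f$. Let $\lambda\to\infty$, then $\delta\to0$, and then $\sigma\to0$. Monotone convergence gives

$$\int_U\omega^Jr^{N/10-1/8}\,d\mu<\infty.$$

Since $N$ is arbitrary, $e$ is negligible. This contradicts $e\in E_*$.

**F.** Let $E$ be as in b), and suppose that $\dim(E\setminus H)\le d/2$ for some $H=\{\ell=0\}$, where $\ell$ is a nonzero linear form. Then $E_*\setminus H$ is a locally compact space covered by countably many compact subsets of smooth manifolds of dimension at most $d/2$.

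If it were nonempty, Baire's theorem would give a nonempty relatively open subset lying in one of these manifolds. Part E excludes this, so $E_*\subset H$.

For every $a>0$, the function $q=a\ell^2$ now satisfies the hypotheses of Part D, with $m_q=e^q$ and $K=0$. By (7), the integrals

$$\int e^{a\ell^2}(1+r)^{-2d}\,d\mu$$

are bounded uniformly in $a$. Thus $\mu$ is concentrated on $H$, and $\chi=0$ almost everywhere. By Part A, $E$ is not improving. This proves b).

**G.** Suppose that $E$ has one-dimensional Hausdorff measure zero, and let $0<\varepsilon<1$. Cover $E$ by finitely many open circular cones with slopes $\rho_i$ satisfying $\sum\rho_i<\varepsilon$.

In suitable coordinates, one such cone is $\{\|\theta'\|<\rho\theta_1\}$. Put $t=\rho\theta_1$ and, for $t>1$, $g(\theta)=\|\theta'\|-t-\sqrt t$. Define a Lipschitz function by

$$v(\theta)=1\ \text{ for }t\le1,\qquad v(\theta)=\min\{1,\max(0,\,2-t,\,g)\}\ \text{ for }t>1.$$

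It vanishes on the part of the cone where $t\ge2$. With $a_-=\max(-a,0)$, we claim that

$$I(v):=\iint\frac{(x\cdot\nabla v(\theta))_-^2}{r^2}\,\varphi(x-\theta)\,dx\,d\theta\le C\rho.$$

Apart from a null set, $\nabla v$ is nonzero on only two regions.

On the first, $v=2-t$. The gradient has norm $\rho$ and the region has volume at most $C/\rho$, so it contributes at most $C\rho$.

On the second, $v=g$, $t>1$ and $0<g<1$. Here $\|\nabla g\|\le3$ and $\theta\cdot\nabla g=g+\sqrt t/2$, so

$$x\cdot\nabla g\ge\sqrt t/2-3\|x-\theta\|.$$

Thus $(x\cdot\nabla g)_-/r$ vanishes unless $\|x-\theta\|\ge\sqrt t/6$. It is always at most

$$3\min\{1,\|x-\theta\|/r\}\le6\|x-\theta\|/\|\theta\|\le6\rho\|x-\theta\|.$$

The integral over $x$ is therefore at most $C\rho^2e^{-ct}$. The sections of the region have volume at most $Ct^{d-1}$, and $d\theta_1=dt/\rho$. So this region also contributes at most $C\rho$, and the claim follows.

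Let $V$ be the minimum of the functions $v$ over the cover. Then $I(V)\le C\varepsilon$, and $V=1$ for $\|\theta\|\le1/\varepsilon$.

The convolution $m=V^2*\varphi$ belongs to $\mathcal M_1$. The directions of the distant points of $\{\chi>0\}$ lie in a compact subset of the cover, so $m=O(e^{-cr^2})$ on $\{\chi>0\}$. Hence (4) applies, and it reads

$$\iint\big[4\chi(x)V(\theta)\,x\cdot\nabla V(\theta)+r^2\chi(x)^2V(\theta)^2\big]\varphi(x-\theta)\,dx\,d\theta\le0.$$

By the Cauchy–Schwarz inequality, $\int r^2\chi^2m\,dx\le16I(V)\le C\varepsilon$. As $\varepsilon\to0$, $m\to1$ pointwise, so Fatou's lemma gives $\chi=0$ almost everywhere. Thus $E$ is not improving. Together with Part C, this proves c). ∎

## V. APPENDIX

*Definitions.* For $a\ge0$, let $\mathcal M_a$ be the class of everywhere finite functions

$$m(x)=e^{-ar^2/2}\int e^{x\cdot\theta}\,\pi(d\theta),$$

where $\pi$ is a nonzero positive measure. Thus $\mathcal M_1$ consists of the finite marginal densities of generalized priors.

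Each class is closed under sums and under everywhere finite positive mixtures. The product of members of $\mathcal M_a$ and $\mathcal M_b$ belongs to $\mathcal M_{a+b}$. Taking $\pi$ normal shows that $e^q\in\mathcal M_a$ for every quadratic form $q$ with $q+ar^2/2\ge0$. In particular, every class contains the positive constants, and the classes increase with $a$.

**LEMMA 1.** *Let $Y$ be a bounded random vector, the convex hull of whose support contains the closed ball $B(w_0,4\delta)$. Let $W$ be independent of $Y$, with values in $B(w_0,\delta)$. Put*

$$Y_\tau=(1-\tau)Y+\tau W,\qquad\Psi=\mathbb E\exp(-t^2\|Y_\tau-\zeta\|^2/2).$$

*There is a constant $K$ such that $\partial_\tau\Psi\le Kt^2\Psi$ for all $\zeta$, all $t\ge1$ and all $0<\tau\le1/2$.*

*Proof.* Translate so that $w_0=0$. Put $S=t^2(\zeta\cdot Y_\tau-\|Y_\tau\|^2/2)$, and let $\mathbb E^*$ denote expectation after weighting by $e^S/\mathbb Ee^S$. Then

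$$\partial_\tau\log\Psi=\frac{t^2}{1-\tau}\,\mathbb E^*\big[(\zeta-Y_\tau)\cdot(W-Y_\tau)\big]\le\frac{t^2}{1-\tau}\big(C+\delta\|\zeta\|-\mathbb E^*[\zeta\cdot Y_\tau]\big).$$

The function $e\mapsto\Pr\{e\cdot Y>3\delta\}$ is positive and lower semicontinuous on the unit sphere, so it is at least some $c>0$. On this event $e\cdot Y_\tau\ge\delta$. Take $e$ in the direction of $\zeta$. Since relative entropy is nonnegative,

$$t^2\,\mathbb E^*[\zeta\cdot Y_\tau]\ge\mathbb E^*S\ge\log\mathbb Ee^S\ge\log c+t^2(\delta\|\zeta\|-C).$$

Substitution in the preceding display proves the lemma. ∎

**LEMMA 2.** *If $0\le\chi\le1$ and the function $\Delta$ in (1) is nonnegative, then (4) holds.*

*Proof.* Put $k_\theta(x)=e^{x\cdot\theta-r^2/2}$. By (1),

$$\int(2Dk_\theta+r^2\chi k_\theta)\,d\mu\le0\quad\text{for every }\theta.$$

Write $m=\int k_\theta\,\pi(d\theta)$. The measure $\pi$ has finite mass $m(0)$. Since $se^s\ge-1$ for all real $s$,

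$$Dk_\theta=(x\cdot\theta-r^2)k_\theta\ge-e^{-r^2/2}-r^2k_\theta.$$

The right side is integrable with respect to $\mu\times\pi$ under the hypothesis in (4). We may therefore integrate the first display against $\pi$ and interchange the integrals. ∎

**LEMMA 3.** *Let $\alpha$ be $0$ or $1$, and let $f$ be a $C^3$ function on $\mathbb R^d$. Suppose that, for a constant $B$,*

$$\|\nabla^2f\|\le B,\qquad\|\nabla^2f\|\le\tfrac14\ \text{ for }r\ge B,\qquad\|\nabla^3f\|\le B(1+r)^{-1-\alpha}.$$

*Then there is $m\in\mathcal M_{1/2}$ such that*

$$|\log m-f|\le C,\qquad|D\log m-Df|\le C(1+r)^{-\alpha},$$

*where $C$ depends only on $B$ and $d$.*

*Proof.* Define

$$m(x)=\int\exp\big(f(y)+\nabla f(y)\cdot(x-y)-\|x-y\|^2/4\big)\,dy.$$

For each $y$ the integrand belongs to $\mathcal M_{1/2}$. Substituting $y=x+w$ gives

$$m(x)=e^{f(x)}\int e^{-R(x,w)-\|w\|^2/4}\,dw,\qquad R(x,w)=\int_0^1s\,w^t\nabla^2f(x+sw)\,w\,ds.$$

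A segment meets the ball of radius $B$ in length at most $2B$. Hence $|R|\le\|w\|^2/8+2B^2\|w\|$, and the integral over $w$ lies between two positive constants. This proves the first estimate.

Since $1+r\le(1+\|x+sw\|)(1+\|w\|)$ for $0\le s\le1$,

$$|x\cdot\nabla_xR|\le B(1+r)^{-\alpha}\|w\|^2(1+\|w\|)^2.$$

Differentiation under the integral sign gives the second estimate. ∎
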